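\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\MM}{\textsf{Min-Max-Delay}}
\newcommand{\IMM}{\textsf{Int-Min-Max-Delay}}
\newcommand{\gap}{\textsf{Int-Gap}}

\begin{document}
\title{The Integrality Gap of Min-Max-Delay:\\Tight Bounds, Rounding, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \MM{} problem asks to route an integer rate $R$ through a directed network $G=(V,E)$ with integer capacities so that the slowest flow-carrying path is as fast as possible. Liu, Deng, Zeng and Chen showed that requiring integer path rates can raise the optimum by a factor $\lceil R/2\rceil$, on networks of size $N\triangleq\max\{|V|,|E|\}=\Theta(R^2)$. We prove that the worst-case value of this integrality gap is $\Theta(1+\min\{R,N\}/c)$ when all capacities are at least $c$. For unit capacities the worst case is exactly $R$, attained with $O(R)$ edges. Over networks whose capacities are all at least $10|E|$ it is exactly $3$. The upper bounds come from polynomial-time rounding that keeps the full rate and respects every capacity. For capacities at least $10|E|$ this gives a $(3+\epsilon)$-approximation for the integer problem, and we show that any ratio below $3$ is NP-hard there. We also lower the exponent of the maximum edge delay in the exact fractional algorithm from $3.5$ to $1$, which is optimal under the Strong Exponential Time Hypothesis.
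\end{abstract}

\section{Introduction}
Delay-sensitive traffic often comes in indivisible units, such as video streams, circuits or vehicles. A planner may compute a fractional routing, but must then deploy an integer one that meets the same demand on the same links. This paper asks how much delay that conversion can cost.

Liu \emph{et al.}~\cite{liu} studied the fractional problem \MM{} and its integer version \IMM. They proved the former weakly and the latter strongly NP-complete, and gave a pseudo-polynomial algorithm for the former. They also showed that the ratio of the two optima, the \emph{integrality gap}, is unbounded. Their example has gap $\lceil R/2\rceil$ and size $N=\Theta(R^2)$, and it uses edges of unit capacity. In the other direction, a min-cost flow is within a factor $R$ of the optimum, by the averaging argument used for two paths in~\cite{li}.

Two further lines of work are close to ours. The first gives up some of the rate. A $(1-\epsilon)$ fraction of it can be routed within $1/\epsilon$ times the optimal delay~\cite{liu,tale}, and the loss of rate caused by integrality under a fixed length bound is studied in~\cite{baier,mahjoub}. The second keeps the rate but takes unit capacities, where \IMM{} is the \emph{min-max disjoint paths problem}~\cite{li}. Bhaskar \emph{et al.}~\cite{bhaskar} gave an $O(\log R)$-approximation for series-parallel graphs. They also observed that a construction of Dokka and Goerigk excludes a ratio of $\log^{1-\epsilon}R$ in acyclic graphs unless NP has quasi-polynomial algorithms.

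To our knowledge, the worst-case gap at full rate has not been determined, nor has it been shown that large capacities make it bounded. Tab.~\ref{tab} compares our bounds with the earlier ones.

\begin{table}[t]
\centering
\caption{Worst-case Integrality Gap.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
In terms of & Earlier bounds & This paper\\ \hline
Rate $R$ & between $\lceil R/2\rceil$ and $R$ & exactly $R$\\ \hline
Size $N$ & $\Omega(\sqrt N)$ & $\Theta(N)$\\ \hline
$R$, $N$, capacities $\ge c$ & at most $R$ & $\Theta\big(1+\frac{\min\{R,N\}}{c}\big)$\\ \hline
Capacities $\ge 10|E|$ & at most $R$ & exactly $3$\\ \hline
\end{tabular}
\end{table}

Our contributions are as follows, where $c_{\min}$ is the smallest capacity.

$\rhd$ We round any feasible flow, in polynomial time, to a feasible integer flow of the same rate. The maximum delay grows by a factor of at most $\max\{3,\,30\min\{R,|E|\}/c_{\min}\}$ (Thm.~\ref{thm:round}). The graph may contain cycles.

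$\rhd$ We give matching lower bounds on acyclic networks with delays in $\{0,1\}$. This yields the last column of Tab.~\ref{tab}, which is our main result (Thm.~\ref{thm:main}).

$\rhd$ For $c_{\min}\ge10|E|$, we show that \IMM{} has a $(3+\epsilon)$-approximation (Cor.~\ref{cor:approx}) and that any ratio below $3$ is NP-hard (Thm.~\ref{thm:hard}).

$\rhd$ By a short combination of known tools, we compute the exact fractional optimum in time nearly linear in the maximum edge delay $d_{\max}$ (Thm.~\ref{thm:exact}). The bound in~\cite{liu} grows as $d_{\max}^{3.5}$. The exponent $1$ is optimal under the Strong Exponential Time Hypothesis (SETH).

\section{System Model and Problem Formulation}
\subsection{Flows and the Integrality Gap}
An instance consists of a directed graph $G=(V,E)$, distinct nodes $s,t$, and a positive integer rate $R$. Edge $e$ has a positive integer capacity $c_e$ and a non-negative integer delay $d_e$; edges of capacity zero are discarded. We write
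\[
N\triangleq\max\{|V|,|E|\},\qquad \mu\triangleq\min\{R,|E|\}.
\]

A flow $f$ assigns a rate $f^p\ge0$ to each simple $s$--$t$ path $p$. Its load on $e$ is $f_e\triangleq\sum_{p\ni e}f^p$. It is \emph{feasible} if $\sum_pf^p=R$ and $f_e\le c_e$ for all $e$, and we assume that a feasible flow exists. \MM{} minimizes
\[
\mathcal D(f)\triangleq\max_{p:f^p>0}\ \sum_{e\in p}d_e
\]
over feasible flows, and \IMM{} does so over feasible flows with all $f^p$ integer. \gap{} is the second optimum divided by the first, with $0/0=1$. By Lem.~\ref{lem:rem} below, one optimum is zero only if both are.

A \emph{family} $X$ is a multiset of walks. Its load $X_e$ counts traversals of $e$ with multiplicity. A family of $R$ walks from $s$ to $t$ with $X_e\le c_e$ for all $e$ becomes a feasible integer flow when closed subwalks are erased. This increases no delay.

\subsection{Wire Networks}
Most of our lower bounds use the following acyclic networks.

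\begin{definition}[Wire network]
A wire network consists of internally disjoint $s$--$t$ paths, called \emph{wires}, and a sequence of \emph{rungs}. A rung $W\to W'$ is an edge from an inner node of wire $W$ to an inner node of another wire $W'$. Each inner node belongs to exactly one rung, and on each wire these nodes occur in the order of the sequence. Edges have capacity $c$ and delay $0$ unless stated otherwise.

Some rungs $W\to W'$ are \emph{transfers}. A transfer has delay $1$, the edges of $W$ before it have capacity $c+1$, and so do the edges of $W'$ after it. Each wire meets at most one transfer. All other rungs are \emph{ordinary}. A \emph{swap} $(W,W')$ is a pair of consecutive ordinary rungs, first $W'\to W$ and then $W\to W'$.
\end{definition}

We read the sequence of rungs as time. At each moment before, between or after the rungs, every wire has a current edge, and every $s$--$t$ path uses exactly one current edge. The \emph{slack} of a wire is the unused capacity of its current edge. Slacks are non-negative and their sum is constant in time. Flow conservation gives three rules.
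\begin{itemize}
\item[(S1)] An ordinary rung $W\to W'$ with load $\varphi$ moves $\varphi$ slack from $W'$ to $W$.
\item[(S2)] A transfer $W\to W'$ with load $\varphi$ moves $\varphi-1$ slack from $W'$ to $W$.
\item[(S3)] If $W$ has slack $\eta\le1$, a swap $(W,W')$ can trade any $\eta$ of the flow on $W$ for any $\eta$ of the flow on $W'$, leaving all slacks unchanged.
\end{itemize}
We call flow \emph{fresh} if it has incurred no delay so far.

\section{NP-hardness with Large Capacities}
In this section we show that \IMM{} is hard to approximate below a factor $3$ even when capacities are large.

\begin{definition}[Gap Set Cover]
Given sets $S_0,\dots,S_{q-1}$ with union $U$ and an integer $1\le k\le q$, answer ``Yes'' if $k$ of the sets cover $U$, and ``No'' if every cover has more than $3k$ sets.
\end{definition}

This promise problem is NP-hard~\cite{bglr}. Our reduction leaves one unit of slack, whose route selects the sets.

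\begin{theorem}\label{thm:hard}
It is NP-hard to distinguish whether the optimum of \IMM{} is at most $1$ or at least $3$. This holds for acyclic networks with delays in $\{0,1\}$ and capacities in $\{10|E|,10|E|+1\}$.
\end{theorem}
\begin{IEEEproof}
Call the members of $\mathbb Z_q\times U$ \emph{items}. There are $kq$ \emph{stages} $(i,r)$, with $1\le i\le k$ and $r\in\mathbb Z_q$. Stage $(i,r)$ has $q$ \emph{options}. Its option of index $z\in\mathbb Z_q$ is the item set $\{z\}\times S_{z+r}$. The options of one stage are pairwise disjoint.

Create a wire $O$, and two wires $A_x,A'_x$ for each item $x$. The rung sequence begins with a \emph{round} that goes through all stages. For each stage, create a new wire $B$ for each option and append:
\begin{enumerate}
\item a rung $B\to O$ for each of these wires;
\item a swap $(B,A_x)$ for each of these wires and each item $x$ in its option;
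\item a rung $O\to B$ for each of these wires.
\end{enumerate}
Next append a transfer $A_x\to A'_x$ for every item $x$. Finish with a second round, which uses new wires $B$ and has $A'_x$ in place of $A_x$.

Give delay $1$ to the first edge of each $A_x$ and the last edge of each $A'_x$. The graph has polynomial size and does not depend on $c$. Set $c=10|E|>|U|$, and let $R$ be one less than the total capacity leaving $s$. The total slack is then $1$.

\textbf{Yes Part.} Let $S_{j_1},\dots,S_{j_k}$ cover $U$. In stage $(i,r)$ of either round, choose the option of index $j_i-r$. If $u\in S_{j_i}$, then item $(z,u)$ lies in the chosen option of stage $(i,j_i-z)$. So in each round we can assign every item to one chosen option that contains it.

Start with the slack on $O$. In each stage, send a fresh unit from the chosen wire $B$ to $O$, which moves the slack to $B$. Use the swaps of the assigned items as in (S3). Then send a unit from $O$ to $B$, which returns the slack to $O$.

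In the first round, the swap for $x$ replaces a delayed unit of $A_x$ by a fresh unit of $B$. This fresh unit alone takes the transfer to $A'_x$. In the second round, the swap for $x$ replaces it by a fresh unit again. Each $B$ gives away at most $|U|+1\le c$ of its initial fresh units, so all these moves are possible. Only fresh flow enters an edge of delay $1$. The optimum is therefore at most $1$.

\textbf{No Part.} In a feasible integer flow, exactly one wire has slack at any moment. During step 2 of a stage, rungs join wires only within disjoint groups, one group per option. By (S1), the swaps of at most one option carry flow. Call that option \emph{active}.

The two rounds have at most $2kq$ active options, so some $z$ is the index of at most $2k$ of them. The corresponding sets miss at least two elements of $U$, since otherwise $2k+1\le3k$ sets would cover $U$. Hence at least two items lie in no active option.

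At most one transfer has load zero. Indeed, by (S2) such a transfer moves the slack to its wire $A'_x$, where it stays until all transfers are over. So some item $x$ lies in no active option and its transfer carries flow. No other rung at $A_x$ or $A'_x$ carries flow. A flow-carrying path through this transfer must follow $A_x$ from $s$ and $A'_x$ to $t$, and so has delay $3$.
\end{IEEEproof}

\section{Algorithms}
\subsection{Rounding for \IMM}
We start with two standard facts.

\begin{lemma}\label{lem:rem}
Let $f$ be a feasible flow, given as a list of paths with rational rates, and let $D=\mathcal D(f)$. In polynomial time we can find an integer $0\le\rho\le\mu$ and:
\begin{enumerate}
\item a family $Z$ of $R-\rho$ simple $s$--$t$ paths of delay at most $D$, stored with multiplicities;
\item a flow $h$ of rate $\rho$ on paths of delay at most $D$, with $Z_e+h_e\le c_e$ for all $e$;
\item a family $X^0$ of $\rho$ simple $s$--$t$ paths with acyclic union and total delay at most $\rho D$, with $Z_e+X^0_e\le c_e$ for all $e$.
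\end{enumerate}
In particular, $Z\cup X^0$ is a feasible integer flow of maximum delay at most $\mu D$.
\end{lemma}
\begin{IEEEproof}
By Carath\'eodory's theorem for cones, which is constructive, we can keep all edge loads of $f$ while using at most $|E|$ of its paths. The loads determine the rate. Put $\lfloor f^p\rfloor$ copies of $p$ in $Z$ and let $h^p=f^p-\lfloor f^p\rfloor$. The rate $\rho$ of $h$ is an integer and is at most $\mu$. Obtain $X^0$ by decomposing an acyclic integer min-cost flow of rate $\rho$, with capacities $c_e-Z_e$ and costs $d_e$. Its cost is at most that of $h$.
\end{IEEEproof}

\begin{lemma}\label{lem:group}
Let $\lambda>0$. A sequence of weights in $[0,\lambda]$ with sum $w$ can be split into at most $1+2w/\lambda$ consecutive groups, each of weight at most $\lambda$.
\end{lemma}
\begin{IEEEproof}
Make each group in turn as long as possible. Any two consecutive groups then weigh more than $\lambda$ together.
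\end{IEEEproof}

The idea of the rounding is that a long walk can be broken up at a node used by many short walks, by exchanging tails with them. Nodes used by few walks do not allow this, but their edges have spare capacity. We use that capacity to reroute the long paths of $X^0$ so that they pass busy nodes frequently.

\begin{theorem}\label{thm:round}
Given a feasible flow $f$ in any directed network, we can compute in polynomial time a feasible integer flow whose maximum delay is at most
\[
\max\{3,\ 30\mu/c_{\min}\}\cdot\mathcal D(f).
\]
\end{theorem}
\begin{IEEEproof}
Apply Lem.~\ref{lem:rem}. If $\rho D=0$, return $Z\cup X^0$. Otherwise set
\[
\theta\triangleq\min\{\rho,\ c_{\min}/10\},\qquad \lambda\triangleq\rho D/\theta\ \ge D .
\]
It suffices to achieve maximum delay $3\lambda$. Let $X$ consist of the paths of $X^0$ with delay at most $\lambda$, and let $\delta=\rho-|X|$. The total delay of $X^0$ is at most $\theta\lambda$, so $\delta\le\theta$.

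Let $H$ consist of $s$, $t$, and all nodes visited by at least $7\theta$ members of $Z\cup X$. The set $H$ stays fixed from now on. A \emph{segment} is a simple path with at least one edge, both ends in $H$, and no inner node in $H$. We also view a segment as an arc between its ends. An edge with both ends in $H$ is a segment by itself and lies in no other segment.

Cutting the paths of $X$ at $H$ gives a multiset of segments, which we call \emph{old}. Each has delay at most $\lambda$. As arcs, they form an acyclic flow of rate $\rho-\delta$.

\textbf{Step 1: an integer flow on short segments.}
Cut the flow-carrying paths of $h$ at $H$. Form a network on $H$ with one arc for each distinct segment obtained, whose cost is its delay. Give capacity $c_e-Z_e$ to a segment consisting of a single edge $e$, and infinite capacity to the others.

The flow $h$ induces a flow of rate $\rho$ and cost at most $\rho D$ in this network. An acyclic integer min-cost flow therefore gives a multiset $Y$ of segments with the following properties. It forms a flow of rate $\rho$, its members have delay at most $D$, and their total delay is at most $\theta\lambda$. Moreover,
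\begin{equation}\label{eq:Y}
Z_e+Y_e\le c_e\quad\text{if both ends of $e$ are in $H$.}
\end{equation}
Other edges may be overloaded by $Y$.

\textbf{Step 2: restoring the capacities.}
Cancel identical segments in pairs between $Y$ and the old segments. Take the uncancelled members of $Y$ as \emph{forward} arcs, and the reversals of the uncancelled old segments as \emph{backward} arcs. In this multigraph, out-degree minus in-degree is $\delta$ at $s$, $-\delta$ at $t$, and zero elsewhere. It thus contains $\delta$ arc-disjoint $s$--$t$ paths.

Weight each forward arc by its delay and each backward arc by zero. By Lem.~\ref{lem:group}, the $\delta$ paths split into at most $\delta+2\theta\le3\theta$ groups, each of weight at most $\lambda$.

In each group, expand the forward arcs into their edges in $G$, keeping the backward arcs as single arcs. Erase closed subwalks until the group is a simple path with the same ends. Cut this path at $H$. The parts are backward arcs and segments of delay at most $\lambda$. Let $J$ be the multiset of these segments over all groups. Its total delay is at most $\theta\lambda$.

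We claim that
\begin{equation}\label{eq:cap}
Z_e+X_e+J_e\le c_e\quad\text{for all }e\in E.
\end{equation}
If both ends of $e$ are in $H$, then $J_e\le\max\{0,Y_e-X_e\}$. The claim follows from \eqref{eq:Y} and $Z_e+X_e\le c_e$. If an end of $e$ is outside $H$, then $Z_e+X_e<7\theta$. Each group uses $e$ at most once, so $J_e\le3\theta$. The sum is below $10\theta\le c_e$.

Let $M$ be the multigraph on $H$ with a unit-capacity arc for every old segment and every member of $J$. It admits a flow of rate $\rho$: take the old segments, remove those whose backward arcs survived the erasure, and add $J$.

\textbf{Step 3: keeping the nodes of $H$ busy.}
Delete members of $J$ from $M$ one at a time, as long as a flow of rate $\rho$ still exists. Every flow of rate $\rho$ in $M$ now uses every remaining member of $J$.

Start from the flow formed by all old segments, and augment it by one unit along a simple residual path of $M$, $\delta$ times. Call the resulting integer flow $F$. It is acyclic. Indeed, a cycle in $F$ would contain a member of $J$, because the old segments are acyclic. Removing the cycle would give a flow of rate $\rho$ that avoids this member.

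Decompose $F$ into $\rho$ simple paths of $M$, and regard it as a family of walks in $G$. By \eqref{eq:cap}, the $R$ walks of $Z\cup F$ respect all capacities.

One augmentation lowers the inflow of a node by at most one. Each member of $F$ visits a node of $H$ at most once. Hence every $v\in H\setminus\{s,t\}$ is visited by at least $7\theta-\delta\ge6\theta$ different members of $Z\cup F$.

Call a member \emph{long} if its delay exceeds $\lambda$, and \emph{short} otherwise. All members of $Z$ are short. The total delay of $F$ is at most $2\theta\lambda$, so at most $2\theta$ members are long. Thus every $v\in H\setminus\{s,t\}$ is visited by at least $4\theta$ short members.

\textbf{Step 4: exchanging tails.}
Apply Lem.~\ref{lem:group} to the segments of each long member. This cuts the long members into pieces of delay at most $\lambda$. There are at most $4\theta$ cuts in total, all at nodes of $H\setminus\{s,t\}$. We can therefore greedily assign to each cut a short member through its node, using no member twice.

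Consider a long member $W=W_0W_1\cdots W_k$, cut at $v_1,\dots,v_k$. Let $Q_i$ be the member assigned to the $i$th cut, and split it at $v_i$ as $Q_i=Q_i^-Q_i^+$. Replace $W,Q_1,\dots,Q_k$ by
\[
W_0Q_1^+,\qquad Q_i^-W_iQ_{i+1}^+\ \ (1\le i<k),\qquad Q_k^-W_k .
\]
These are $k+1$ walks from $s$ to $t$ with the same total edge loads. Each has delay at most $3\lambda$. Doing this for every long member and erasing closed subwalks gives the required flow.

The procedure uses two min-cost flows and polynomially many max-flows. Since $\theta\le\rho\le|E|$, only $O(|E|)$ members of $Z$ are handled individually. The running time is therefore polynomial even when $R$ is written in binary.
\end{IEEEproof}

\begin{corollary}\label{cor:approx}
For every $\epsilon>0$, \IMM{} can be approximated within $(1+\epsilon)\max\{3,30\mu/c_{\min}\}$ in time polynomial in the input size and $1/\epsilon$. In particular, it has a $(3+\epsilon)$-approximation when $c_{\min}\ge10|E|$.
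\end{corollary}
\begin{IEEEproof}
If a feasible flow of maximum delay at most $T$ exists, one of maximum delay at most $(1+\epsilon)T$ can be computed in time polynomial in the input size and $1/\epsilon$~\cite{fs}; see also~\cite{liu}. Use binary search on the integer $T$ and apply Thm.~\ref{thm:round}.
\end{IEEEproof}

\subsection{Exact Algorithm for \MM}
The algorithm of~\cite{liu} solves a linear program whose dimension grows with $d_{\max}$. Following Fleischer and Skutella~\cite{fs}, we instead separate the dual of the path formulation by a delay-constrained shortest path computation.

We use Vaidya's deterministic cutting-plane method~\cite{vaidya}. Given a separation oracle for a convex set $K\subseteq[0,2]^m$, it finds a point of $K$ or concludes that $K$ contains no ball of radius $\eta$. It makes $O(m\log(m/\eta))$ oracle calls, with $O(m^3)$ further arithmetic operations per call.

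\begin{theorem}\label{thm:exact}
Let $d_{\max}\ge1$ and $\Lambda=N\log N+\log R$. The optimal value of \MM{} can be found with
\[
O\big(N^3\Lambda\,(d_{\max}\log N+N)\log(Nd_{\max})\big)
\]
arithmetic operations. An optimal flow follows from one more linear program, with $O(N\Lambda)$ variables. Under SETH, no algorithm finds the optimal value in time $d_{\max}^{1-\epsilon}N^{O(1)}$ for a fixed $\epsilon>0$, even for $R=2$.
\end{theorem}
\begin{IEEEproof}
We may replace each $c_e$ by $\min\{c_e,R\}$. By duality, the largest rate that a set $P$ of $s$--$t$ paths can carry is
\[
r(P)=\min\Big\{\sum_ec_ey_e:\ y\ge0,\ \sum_{e\in p}y_e\ge1\ \ \forall p\in P\Big\}.
\]
An optimal vertex $y^*$ lies in $[0,1]^E$. By Cramer's rule its entries have a common denominator of at most $\Delta=N^N$.

Let $K(P)$ be the set of feasible $y\in[0,2]^E$ with objective at most $R-1/(2\Delta)$. If $r(P)\ge R$, this set is empty. Otherwise $r(P)\le R-1/\Delta$, and it contains the cube $y^*+[0,1/(2\Delta NR)]^E$. Vaidya's method distinguishes these cases in $O(N\Lambda)$ calls.

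Take $P$ to be the paths of delay at most $T$. To separate, find a $y$-shortest such path by Dijkstra's algorithm on the states $(v,\tau)$, one layer $\tau=0,\dots,T$ at a time. This takes $O(N(T+1)\log N)$ operations. Binary search over $T\le Nd_{\max}$ gives the stated bound.

At the optimal $T$, let $P'$ be the paths returned by the oracle. The same run is a valid run for $K(P')$, so $r(P')\ge R$. The linear program on $P'$ yields an optimal flow.

Under SETH, Subset Sum with $n$ items and target $b$ has no $b^{1-\epsilon}n^{O(1)}$-time algorithm~\cite{abhs}. Discard items above $b$, let $\sigma$ be the sum of the rest, and add the item $|\sigma-2b|$ if it is nonzero. This is an equivalent Partition instance. The reduction of~\cite[Thm.~1]{liu} turns it into a \MM{} instance with $R=2$, $N=O(n)$ and $d_{\max}=O(nb)$, which proves the lower bound.
\end{IEEEproof}

\section{Integrality Gap}
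We now show that the bounds of Lem.~\ref{lem:rem} and Thm.~\ref{thm:round} are tight, the latter up to a constant factor. All networks in this section are acyclic with delays in $\{0,1\}$.

The first construction chains copies of a classical obstruction: fractional paths can cross in a grid where disjoint paths cannot (see, e.g.,~\cite{gvy}).

\begin{lemma}\label{lem:unit}
For every $R\ge2$ there is a unit-capacity instance with rate $R$, size $N=19R-18$, and $\gap\ge R$.
\end{lemma}
\begin{IEEEproof}
A \emph{switch} has nodes $a_1,a_2,b_1,b_2$ and four disjoint edges $g_{ij}$, $i,j\in\{1,2\}$. Twelve more edges link them into two rows $a_1,g_{i1},g_{i2},b_2$ and two columns $a_2,g_{1j},g_{2j},b_1$. All these edges have delay zero.

Every $a_1$--$b_2$ path in a switch contains both edges $g_{ij}$ of some row. Every $a_2$--$b_1$ path contains both of some column. Two such paths therefore share an edge.

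Take $R-1$ switches in sequence. In each, add zero-delay edges $s\to a_2$ and $b_2\to t$. Add $R$ edges of delay $1$: from $s$ to the first $a_1$, from each $b_1$ to the next $a_1$, and from the last $b_1$ to $t$. There are $19R-18$ edges and fewer nodes.

Send $1/2$ along every row and column, and $1$ on every edge outside the switches. Flow that arrives at a switch over a delay edge follows a row to $t$. So this is a feasible flow of maximum delay $1$.

A feasible integer flow uses all $R$ edges out of $s$. By induction, each switch receives one path at each of $a_1,a_2$ and emits one at each of $b_1,b_2$. The two paths are edge-disjoint, so the one entering at $a_1$ leaves at $b_1$. A single path thus takes all $R$ delay edges.
\end{IEEEproof}

The next two constructions borrow from~\cite{liu} the idea of placing blocks in parallel, so that an integer flow must fill one of them. Here two blocks suffice, because half a unit of slack can be reused in many swaps.

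\begin{lemma}\label{lem:ladder}
For all integers $c\ge1$ and $L\ge2$ there is an instance with all capacities equal to $c$, rate $R=2Lc-1$, size $N\le24Lc$, and $\gap\ge L$.
\end{lemma}
\begin{IEEEproof}
A block has wires $A,B_1,\dots,B_{L-1}$. Its rungs form $L-1$ consecutive phases, and phase $i$ consists of $2c-1$ swaps $(A,B_i)$. Give delay $1$ to the first and last edges of $A$ and to the $L-2$ edges of $A$ between consecutive phases. A block has $L+6(2c-1)(L-1)\le12Lc$ edges and fewer nodes. Take two blocks that share only $s$ and $t$.

A fractional flow can send $Lc-1/2$ through each block, with slack $1/2$ on $A$. By (S3), each swap trades half a unit of delayed flow on $A$ for fresh flow on $B_i$. A phase thus replaces all $c-1/2$ units on $A$ by fresh flow. The maximum delay is $1$.

An integer flow sends $Lc$ through one of the blocks. That block has no slack, so by (S1) its rungs carry nothing. Its wire $A$ is then a flow-carrying path of delay $L$.
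\end{IEEEproof}

\begin{lemma}\label{lem:three}
For every integer $c\ge1$ there is an instance with capacities in $\{c,c+1\}$, rate $R=8c+1$, size $N=38$, and $\gap\ge3$.
\end{lemma}
\begin{IEEEproof}
A block has wires $A,A',B,B'$. Its rungs are a swap $(A,B)$, a transfer $A\to A'$, and a swap $(A',B')$, in this order. Give delay $1$ to the first edge of $A$ and the last edge of $A'$. A block has $19$ edges and total wire capacity $4c+1$. Again take two blocks.

A fractional flow can leave slack $1/2$ on $A$ in both blocks. The first swap brings half a fresh unit onto $A$. This half unit alone takes the transfer, which by (S2) moves the slack to $A'$. The second swap trades it for fresh flow from $B'$. The maximum delay is $1$.

An integer flow leaves one block without slack. By (S1) and (S2), its ordinary rungs carry nothing and its transfer carries one unit. That unit has delay $3$.
\end{IEEEproof}

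\begin{theorem}\label{thm:main}
Every instance satisfies
\[
\gap\le\min\big\{\mu,\ \max\{3,\ 30\mu/c_{\min}\}\big\}.
\]
Let $\Gamma(R,N,c)$ be the supremum of \gap{} over instances with rate at most $R$, size at most $N$, and all capacities at least $c$. Then:
\begin{enumerate}
\item $\Gamma(R,N,c)=\Theta(1+\min\{R,N\}/c)$ for all integers $R,c\ge1$ and $N\ge2$, with absolute constants;
\item $\Gamma(R,N,1)=R$ whenever $N\ge19R$, and unit capacities attain this value;
\item $\Gamma(R,N,c)=3$ whenever $N\ge38$, $c\ge10N$ and $R>8c$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The inequality follows from Lem.~\ref{lem:rem} and Thm.~\ref{thm:round}, applied to an optimal fractional flow. It gives all three upper bounds.

For the lower bound in part 1, let $L=\lfloor\min\{R,N\}/(24c)\rfloor$. If $L\ge2$, Lem.~\ref{lem:ladder} gives $\Gamma\ge L$. Otherwise $\min\{R,N\}/c<48$, and a single edge gives $\Gamma\ge1$. Part 2 follows from Lem.~\ref{lem:unit}, or from a single edge if $R=1$. Part 3 follows from Lem.~\ref{lem:three}.
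\end{IEEEproof}

The theorem also bounds how finely a flow needs to be split. Multiplying $R$ and all capacities by $10|E|$ leaves the fractional optimum unchanged. Hence every instance has a feasible flow within a factor $3$ of the optimum whose path rates are multiples of $1/(10|E|)$.

\section{Conclusion}
The worst-case integrality gap of \MM{} is $\Theta(1+\min\{R,N\}/c)$ for capacities at least $c$. It equals $R$ for unit capacities and $3$ for capacities at least $10|E|$. In the latter regime, $3$ is also the approximation threshold of \IMM{} unless $\mathrm P=\mathrm{NP}$. We have not optimized the constants between the two regimes. We also leave open whether $|E|$ can be replaced by $|V|$ in Thm.~\ref{thm:round}, up to a constant factor.

\end{document}
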